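# Decoupled Observers for Unsigned Bearings are Asymptotically Optimal at Fixed Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The visual localisation and mapping observer of van Goor, Mahony, Hamel and Trumpf represents each bearing-type landmark in $\mathbb{RP}^2$ and corrects it separately. This paper bounds what can be gained by coupling the corrections. Take $n$ independent, uniformly distributed bearings, and any observer whose estimates start from fixed values and depend continuously on time and on the landmarks. If the vector of angular errors is a $\Lambda$-Lipschitz function of the landmarks in the Euclidean sense, we show that all errors are at most $\alpha$ with probability at most $\exp(-n(\pi/2-\alpha)/\Lambda)$. Among innovations with expansion rate (one-sided Lipschitz constant) at most $k$, the least mean settling time for fixed $\alpha\in(0,\pi/2)$ is
$$\frac{\log n+\log(\pi/2-\alpha)+\gamma+O(1/n)}{k},$$
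where $\gamma$ is Euler's constant. A decoupled observer attains this value, and the original observer exceeds it by a delay that is bounded independently of $n$. The proof rests on an inequality for Lipschitz maps on products of spheres, obtained by optimal transport. An example shows that the bound fails if the errors are only assumed to be Lipschitz one at a time.

## 1 Introduction

Non-linear observers for Simultaneous Localisation and Mapping (SLAM) offer convergence from almost every initial estimate at low computational cost. The low cost usually comes from giving each landmark its own correction term. It is natural to ask what this restriction loses. The question is particularly relevant for landmarks represented in projective space. There, topology forces a hypersurface of initial conditions from which the observer fails, and convergence is slow near it. A decoupled observer has one such hypersurface for each landmark, so with many landmarks some estimate almost always starts close to one.

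Mahony and Hamel [2] posed SLAM on a quotient manifold. Van Goor *et al.* [1] extended this formulation to points and bearings in projective space, and derived an $O(n)$ observer that is almost globally asymptotically stable and exponentially stable in-the-large. The same authors later treated signed bearings [3]. Bhat and Bernstein [4] showed that continuous dynamics on a compact manifold cannot be globally asymptotically stable, and Jongeneel and Moulay [5] survey such obstructions. Angeli and Praly [6] studied the robustness of almost global stability. None of these results bounds the settling time as a function of the number of landmarks.

Work on the foam problem suggests that coupling could help a great deal. The standard cut that opens an $n$-dimensional torus into a cube has area of order $n$. Kindler *et al.* [7], building on Raz [8], found cuts of area $O(\sqrt n)$, and Alon and Klartag [9] derived such cuts from Cheeger's inequality. Braverman and Minzer [10] showed that the optimal order is $n/\sqrt{\log n}$ if permutation symmetry is imposed. This is the closest lower bound known to us. It concerns area, and it requires that symmetry.

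In this paper we show that the saving does not carry over to the settling of unsigned bearings at fixed gain. We consider $n$ uniformly distributed bearing-type landmarks and any continuous observer with fixed initial estimates. The observer may have arbitrary order, coupling and time dependence. Given a Euclidean Lipschitz bound on its vector of errors, the number of unconverged landmarks has a Poisson-type lower tail (Theorem 5.1). Coupling therefore cannot concentrate the slow convergence on a small set of maps. For innovations with expansion rate at most $k$, this determines the best probability of having settled by any given time to within $1/n$, and the best mean settling time to within $3/(kn)$ (Theorem 5.2).

The main step is Theorem 4.2, which to our knowledge is new. Its proof follows the mass transport method of Cordero-Erausquin [11] and Cordero-Erausquin *et al.* [12]. The additional ingredient is a bound on the rank of a Jacobian by the number of unconverged landmarks.

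Section 2 collects notation and the published results that are used. Section 3 defines the observers and their performance measures, and Section 4 lifts the error to a product of spheres and proves the main inequality. Section 5 derives the lower bound and a matching decoupled observer. Section 6 gives a numerical comparison and an example that marks the limit of the hypotheses.

## 2 Preliminaries

### 2.1 Notation

The unit sphere $\mathrm S^d$ and the projective space $\mathbb{RP}^d$ carry their round metrics, and $[p]$ is the line spanned by $p$. Products carry the Riemannian product metric, so that
$$\operatorname{dist}(p,q)^2=\sum_i\operatorname{dist}(p_i,q_i)^2 .$$
On each of these spaces $\mu$ is the uniform probability measure. The norm on $\mathbb R^n$ is Euclidean and $\|\cdot\|$ is the operator norm.

Write $\mathcal Y=(\mathrm S^d)^n$, with $d\ge2$. The gradient in the $i$th factor is $\nabla_i$, and the Laplacian of $\mathcal Y$ is $\Delta$. The *flip* $\iota_j:\mathcal Y\to\mathcal Y$ replaces $p_j$ by $-p_j$. A map $F=(f_1,\dots,f_n):\mathcal Y\to\mathbb R^n$ is *sign-equivariant* if
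$$f_i\circ\iota_i=-f_i,\qquad f_i\circ\iota_j=f_i\quad(j\ne i).$$

Define
$$\kappa_d:=\frac{2\operatorname{vol}(\mathrm S^{d-1})}{\operatorname{vol}(\mathrm S^d)},\qquad\text{so that }\kappa_2=1 .$$
By the isoperimetric theorem on the sphere [13], a subset of $\mathrm S^d$ of measure at most $1/2$ has perimeter at least $\kappa_d$ times its volume. If $g$ is smooth and odd, then $\{g>s\}$ and $\{g<-s\}$ have measure at most $1/2$ for every $s>0$. The coarea formula gives
$$\int_{\mathrm S^d}|\nabla g|\,d\mu\ \ge\ \kappa_d\int_{\mathrm S^d}|g|\,d\mu .\tag{1}$$

### 2.2 Optimal Transport on Products of Spheres

Let $\nu$ be a probability measure on $\mathcal Y$ with a smooth positive density. We use two published results.

* McCann [14] showed that, up to null sets, exactly one map $T$ pushes $\mu$ forward to $\nu$ and minimises $\int\operatorname{dist}(p,T(p))^2d\mu$. It has the form $T(p)=\exp_p\nabla u(p)$ for a Lipschitz function $u$. For almost every $p$, the function $q\mapsto u(q)+\frac12\operatorname{dist}(q,T(p))^2$ is minimised at $q=p$.
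* Figalli, Kim and McCann [15] showed that, on a product of round spheres with smooth positive densities, $T$ is a smooth diffeomorphism and $T(p)$ never lies in the cut locus of $p$.

It follows that $u$ is smooth and that the minimising property holds at every $p$.

**Lemma 2.1.** *Let $U:\mathcal Y\to\mathbb R$ be smooth and invariant under every flip. Set $Z=\int e^{-U}d\mu$ and $d\nu=Z^{-1}e^{-U}d\mu$. Then $T$ commutes with every flip. At each $p\in\mathcal Y$ its differential factors as $\mathrm DT=EM$, where $M$ is symmetric positive definite and*
$$\|E\|\le1,\qquad \operatorname{tr}M\le nd+\Delta u(p),\qquad \log\det M\ge U(T(p))+\log Z .\tag{2}$$

*Proof.* The flips are isometries that preserve $\mu$ and $\nu$, so they commute with $T$ by uniqueness.

Fix $p$. Let $H$ be the Hessian at $p$ of $q\mapsto\frac12\operatorname{dist}(q,T(p))^2$, and set $M:=\operatorname{Hess}u(p)+H$. The minimising property makes $M$ positive semidefinite. Differentiating $\nabla u(p)=\exp_p^{-1}T(p)$ gives
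$$\operatorname{Hess}u=-H+E^{-1}\mathrm DT,$$
where $E$ is the differential of $\exp_p$ at $\nabla u(p)$. This is the formula $\mathrm DT=EM$ of [12].

Both $H$ and $E$ act factor by factor. On a factor in which $T$ moves $p$ by a distance $r<\pi$, the eigenvalues of $H$ are $1$ and $r\cot r$, and the singular values of $E$ are $1$ and $\sin r/r$. All of these are at most $1$, which gives the first two inequalities. Finally, the change of variables formula yields
$$\det M\ge|\det\mathrm DT|=Ze^{U(T(p))}>0 .\qquad\square$$

## 3 Problem Formulation

### 3.1 Bearing Kinematics

Let $\eta=(\eta_1,\dots,\eta_n)\in\mathcal X:=(\mathbb{RP}^2)^n$ be the bearing-type landmarks, expressed in the initial body-fixed frame. The robot's attitude satisfies $\dot R=R\Omega^\times$ and $R(0)=I_3$, where $\Omega$ is the measured angular velocity and $\Omega^\times v=\Omega\times v$. The outputs are
$$y_i(t)=R(t)^\top\eta_i\in\mathbb{RP}^2 .$$
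The trajectory of the robot is arbitrary but fixed. Point-type landmarks may also be present and may be used by the observer; they are held fixed as well. Probabilities and expectations refer to $\eta$ distributed according to $\mu$.

### 3.2 Continuous Observers

A *continuous observer* is any rule that produces estimates $\hat y_i(t;\eta)\in\mathbb{RP}^2$ that are jointly continuous in $(t,\eta)$, with $\hat y_i(0;\eta)$ independent of $\eta$. No assumption is made about its internal state. The definition excludes observers that jump and observers whose estimates are initialised from a measurement.

The angular errors are
$$\theta_i(t;\eta):=\operatorname{dist}\bigl(y_i(t),\hat y_i(t;\eta)\bigr)\in[0,\pi/2].$$
Fix a tolerance $\alpha\in(0,\pi/2)$ and write
$$b:=\pi/2-\alpha .$$
The *number of unconverged landmarks* and the *settling time* are
$$N(t):=\#\{i:\theta_i(t;\eta)>\alpha\},\qquad \tau:=\inf\{t\ge0: N(s)=0\text{ for all }s\ge t\}.$$

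Some restriction on gain is needed, since an observer can otherwise be run arbitrarily fast. The observer has *amplification at most $\Lambda$* at time $t$ if
$$\eta\mapsto\bigl(\theta_1(t;\eta),\dots,\theta_n(t;\eta)\bigr)$$
is a $\Lambda$-Lipschitz map from $\mathcal X$ to $\mathbb R^n$. For instance, if $\eta\mapsto\hat y(t;\eta)$ is $S$-Lipschitz, the triangle inequality shows that the amplification is at most $1+S$.

### 3.3 Observers on the VSLAM Group

For a bearing-type landmark, the estimate in [1] is $\hat y_i=\hat Q_i^\top y_i^\circ$. Here $y_i^\circ$ is a fixed reference direction and $\hat Q_i\in\mathbf{SO}(3)$ is the rotation part of the observer state. With a general innovation $\omega_i\in\mathbb R^3$, the kinematics are
$$\dot{\hat Q}_i=\hat Q_i\Omega^\times+\omega_i^\times\hat Q_i,\qquad \hat Q_i(0)=I_3 .$$
The output error $x_i:=\hat Q_iy_i$ is available to the observer, and satisfies
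$$\dot x_i=\omega_i^\times x_i,\qquad x_i(0)=\eta_i,\qquad \theta_i=\operatorname{dist}(x_i,y_i^\circ).$$

An *innovation* is a choice of $\omega_i(t,x)$, for $i=1,\dots,n$, that is continuous in $(t,x)$ together with its first derivatives in $x\in\mathcal X$. It defines a vector field $\dot x=\xi(t,x)$ on $\mathcal X$. Every vector field of this regularity can be realised, by taking $\omega_i=p_i\times\xi_i$ with $p_i$ a unit representative of $x_i$ and $\xi_i$ lifted to $p_i$.

The innovation is *decoupled* if $\omega_i$ depends on $x$ only through $x_i$. It has *expansion rate at most $k$* if
$$\langle\nabla_v\xi,v\rangle\le k|v|^2$$
for all times and all tangent vectors $v$. This includes every innovation with $\|\nabla\xi\|\le k$.

**Lemma 3.1.** *An innovation with expansion rate at most $k$ defines a continuous observer with amplification at most $e^{kt}$ at time $t$.*

*Proof.* Continuity follows from the continuous dependence of solutions on initial conditions. A solution $v(t)$ of the variational equation satisfies
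$$\tfrac{d}{dt}|v|^2=2\langle\nabla_v\xi,v\rangle\le2k|v|^2,$$
so $\eta\mapsto x(t)$ is $e^{kt}$-Lipschitz. The map $x\mapsto(\operatorname{dist}(x_i,y_i^\circ))_i$ is $1$-Lipschitz. $\square$

## 4 Symmetry of the Error

### 4.1 Lift of the Error

The measurements carry no sign. However, a continuous observer moves each estimate along a path, and a sign can be carried along that path.

**Lemma 4.1.** *Suppose a continuous observer has amplification at most $\Lambda$ at time $t$. Then there is a sign-equivariant, $\Lambda$-Lipschitz map $\Phi=(\phi_i):(\mathrm S^2)^n\to\mathbb R^n$ such that*
$$|\phi_i(p)|=\pi/2-\theta_i(t;[p]),\qquad [p]:=([p_1],\dots,[p_n]).$$

*Proof.* The map $(s,\eta)\mapsto\hat y_i(s;\eta)$ is constant at $s=0$. By the homotopy lifting property, it lifts to a continuous map $\hat p_i(s;\eta)\in\mathrm S^2$. Define
$$\phi_i(p):=\arcsin\bigl\langle R(t)^\top p_i,\ \hat p_i(t;[p])\bigr\rangle .$$
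Then $\Phi$ is continuous and sign-equivariant, and $|\phi_i|$ has the stated value.

If $\phi_i$ has opposite signs at two points, it vanishes somewhere on a shortest geodesic between them. Since $|\phi_i|$ is Lipschitz, so is $\phi_i$. Almost everywhere, $\nabla\phi_i=\pm\nabla|\phi_i|$. Changing the signs of the rows of a matrix does not change its operator norm, so $\|\mathrm D\Phi\|\le\Lambda$ almost everywhere. Hence $\Phi$ is $\Lambda$-Lipschitz. $\square$

### 4.2 A Product Inequality

**Theorem 4.2.** *Let $d\ge2$, let $F=(f_i):(\mathrm S^d)^n\to\mathbb R^n$ be sign-equivariant and $1$-Lipschitz, and let $w>0$. Define*
$$N(p):=\#\{i:|f_i(p)|<w\}.$$
*Then, for every $\beta>0$ and with $a:=1-e^{-\beta}$,*
$$\int e^{-\beta N}d\mu\ \le\ \exp\left(-\frac{a\kappa_dwn}{1+a\kappa_dw/\beta}\right).\tag{3}$$
*In particular,*
$$\mu\bigl\{p:|f_i(p)|\ge w\text{ for all }i\bigr\}\ \le\ e^{-\kappa_dwn}.\tag{4}$$

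*Proof.* We transport $\mu$ to a measure that favours points where $N$ is small. The transport map must then stretch across the zero set of each $f_i$, and Lemma 2.1 bounds the total stretching.

*Smoothing.* Fix $\epsilon\in(0,w/3)$ and set $w':=w-3\epsilon$. Average $p\mapsto F(Qp)$ over $Q\in\mathbf{SO}(d+1)^n$, using a smooth probability density concentrated near the identity. This gives a smooth $1$-Lipschitz map $\tilde F=(\tilde f_i)$ with $|\tilde f_i-f_i|\le\epsilon$. It is sign-equivariant because rotations commute with flips.

Choose a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi(s)=1$ for $|s|\le w-2\epsilon$ and $\chi(s)=0$ for $|s|\ge w-\epsilon$. Choose a smooth odd function $h$ with $0\le h'\le1$, with $h'(s)=1$ for $|s|\le w'$, and with $h'(s)=0$ for $|s|\ge w-2\epsilon$. Define
$$V:=\sum_i\chi(\tilde f_i),\qquad g_i:=h(\tilde f_i),\qquad G:=(g_1,\dots,g_n).$$
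The function $V$ is invariant under flips and $G$ is sign-equivariant. Moreover,
$$V\le N,\qquad\|\mathrm DG\|\le1,\qquad\operatorname{rank}\mathrm DG\le V,\qquad\sum_i|g_i|\ge w'(n-V).\tag{5}$$
The first inequality holds because $\chi(\tilde f_i)>0$ implies $|f_i|<w$, and the second because $0\le h'\le1$. For the third, the $i$th row of $\mathrm DG$ can be non-zero only where $\chi(\tilde f_i)=1$. For the fourth, $\chi(\tilde f_i)<1$ implies $|g_i|\ge w'$.

*An upper bound on the stretching.* Apply Lemma 2.1 with $U=\beta V$, and write
$$L:=-\log Z=-\log\int e^{-\beta V}d\mu .$$
Fix $p\in\mathcal Y$. For each $i$, choose a unit vector $v_i$ tangent to the $i$th factor such that
$$\mathrm D(g_i\circ T)\,v_i=|\nabla_i(g_i\circ T)| .$$
These vectors lie in different factors, so they are orthonormal. The linear map $W:\mathbb R^n\to T_p\mathcal Y$ that sends the $i$th basis vector to $v_i$ therefore has norm $1$. By the chain rule,
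$$\sum_i|\nabla_i(g_i\circ T)|=\operatorname{tr}(\mathrm DG\,E\,M\,W)=\operatorname{tr}(KM),\qquad K:=W\,\mathrm DG\,E,$$
where $\mathrm DG$ is evaluated at $T(p)$.

By (2) and (5), $\|K\|\le1$ and $r:=\operatorname{rank}K\le V(T(p))$. Let $m_1\ge\dots\ge m_{nd}>0$ be the eigenvalues of $M$. Von Neumann's trace inequality gives
$$\operatorname{tr}(KM)\le m_1+\dots+m_r .$$
Applying $\log s\le s-1$ to $s=m$ and to $s=e^{-\beta}m$ shows that, for all $m>0$,
$$0\le m-1-\log m,\qquad am\le m-1-\log m+\beta .$$
Use the second inequality for $m_1,\dots,m_r$ and the first for the remaining eigenvalues. Together with (2), this yields
$$
\begin{aligned}
a\sum_i|\nabla_i(g_i\circ T)|&\le\operatorname{tr}M-nd-\log\det M+\beta r\\
&\le\Delta u(p)-\beta V(T(p))+L+\beta r\\
&\le\Delta u(p)+L .
\end{aligned}
$$
The Laplacian integrates to zero, so
$$a\sum_i\int|\nabla_i(g_i\circ T)|\,d\mu\le L.\tag{6}$$

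*A lower bound on the stretching.* Since $T$ commutes with flips, $g_i\circ T$ is odd in $p_i$ when the other variables are held fixed. Apply (1) in $p_i$, integrate over the other variables, and sum over $i$. As $T$ pushes $\mu$ forward to $\nu$, (5) gives
$$\sum_i\int|\nabla_i(g_i\circ T)|\,d\mu\ \ge\ \kappa_d\sum_i\int|g_i|\,d\nu\ \ge\ \kappa_dw'\Bigl(n-\int V\,d\nu\Bigr).\tag{7}$$
The relative entropy of $\nu$ with respect to $\mu$ equals $L-\beta\int V\,d\nu$ and is non-negative. Hence $\int V\,d\nu\le L/\beta$.

Combining this with (6) and (7) gives $L\ge a\kappa_dw'(n-L/\beta)$, that is,
$$L\ge\frac{a\kappa_dw'n}{1+a\kappa_dw'/\beta}.$$
Since $V\le N$, we have $\int e^{-\beta N}d\mu\le e^{-L}$. Letting $\epsilon\to0$ proves (3), and then letting $\beta\to\infty$ proves (4). $\square$

The constant $\kappa_d$ cannot be increased. If $f_i$ is the latitude of $p_i$, then $N$ is binomial with $n$ trials and success probability
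$$\kappa_d\int_0^w\cos^{d-1}s\,ds=\kappa_dw+O(w^3).$$
The exponents in (3) and (4) are thus attained up to a factor $1+O(w)$ as $w\to0$, uniformly in $n$ and $\beta$.

## 5 Observer Performance

### 5.1 Lower Bound

**Theorem 5.1.** *Consider any continuous observer for $n$ independent, uniformly distributed bearing-type landmarks. Suppose that it has amplification at most $\Lambda>0$ at time $t$, and set*
$$w:=b/\Lambda,\qquad \bar N:=\frac{nw}{1+w}.$$
*Then*
$$\mathbb P\bigl(N(t)=0\bigr)\le e^{-nw}.\tag{8}$$
*Moreover, for all $\beta>0$ and $\epsilon\in(0,1)$,*
$$\mathbb E\,e^{-\beta N(t)}\le\exp\bigl(-\bar N(1-e^{-\beta})\bigr),\qquad\mathbb P\bigl(N(t)\le(1-\epsilon)\bar N\bigr)\le e^{-\epsilon^2\bar N/2}.\tag{9}$$

*Proof.* Let $\Phi$ be given by Lemma 4.1 and set $F=\Phi/\Lambda$. Then $\theta_i>\alpha$ exactly when $|f_i|<w$. Theorem 4.2 with $d=2$ gives (8). Since $a\le\beta$, it also gives the first part of (9).

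For the second part, apply Markov's inequality to $e^{-\beta N(t)}$ with $e^{-\beta}=1-\epsilon$. The probability is at most
$$\exp\bigl(-\bar N[\epsilon+(1-\epsilon)\log(1-\epsilon)]\bigr),$$
and the term in square brackets is at least $\epsilon^2/2$. $\square$

The first bound in (9) is the Laplace transform of a Poisson variable with mean $\bar N$. By (8), a continuous observer that meets the tolerance on half of all maps must have amplification at least $nb/\log2$, whatever its order or computational cost.

### 5.2 Observer Design

Write $\lambda_i:=\pi/2-\theta_i$, and consider decoupled innovations of the form
$$\xi_i=g(\lambda_i)\operatorname{grad}\lambda_i,\qquad\text{so that}\qquad\dot\lambda_i=g(\lambda_i).\tag{10}$$
The bearing innovation of [1, Theorem 5.1] adds $-k\Pi_{\hat y_i}\Pi_{y_i}\hat y_i$ to $\dot{\hat y}_i$, where $\Pi_y$ projects onto $y^\perp$. It rotates the estimate directly towards the measurement, and is the case $g(\lambda)=k\sin\lambda\cos\lambda$.

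For $k>0$, define
$$\tau_*:=\frac1k\int_0^{nb}\frac{1-e^{-s}}{s}\,ds=\frac1k\Bigl(\log(nb)+\gamma+\int_{nb}^\infty\frac{e^{-s}}s\,ds\Bigr).$$
The last integral is at most $e^{-nb}/(nb)$.

**Theorem 5.2.** *Let $n\ge1$, $k>0$ and $\alpha\in(0,\pi/2)$, and let the $n$ bearing-type landmarks be independent and uniformly distributed.*

1. *Every innovation with expansion rate at most $k$, however coupled and time-varying, satisfies, for all $t\ge0$,*
$$\mathbb P(\tau\le t)\le\exp(-nbe^{-kt}),\qquad\mathbb E\,\tau\ge\tau_* .$$

2. *There is a smooth, time-invariant, decoupled innovation with expansion rate at most $k$ that satisfies, for all $t\ge0$,*
$$\mathbb P(\tau\le t)\ge\exp(-nbe^{-kt})-\frac1n,\qquad\mathbb E\,\tau\le\tau_*+\frac3{kn}.$$
*Its error system is almost globally asymptotically stable and exponentially stable in-the-large.*

3. *The bearing innovation of [1] with gain $k$ has $\|\nabla\xi\|\le k$ and satisfies*
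$$\mathbb E\,\tau\le\tau_*+\frac1k\log\frac{\tan b}{b}+\frac3{kn}.$$

*Proof.* The errors are continuous in time, so $\tau\le t$ implies $N(t)=0$. Lemma 3.1 and (8) give the first bound in part 1. The second follows by integrating $\mathbb P(\tau>t)$ over $t\ge0$ and substituting $s=nbe^{-kt}$.

For part 2, choose a smooth non-increasing function $\zeta$ on $[0,\pi/2]$ that equals $1$ on $[0,b]$ and equals $\cos\lambda/\lambda$ near $\pi/2$. Use (10) with
$$g(\lambda)=k\lambda\,\zeta(\lambda).$$
The vector field is smooth at $\lambda=0$, because $g$ is linear there. It is smooth at $\lambda=\pi/2$, because there it is the gradient of $k\sin\lambda$.

For any field of the form (10), the covariant derivative $\nabla\xi$ is symmetric, with eigenvalues
$$g'(\lambda_i)\qquad\text{and}\qquad-g(\lambda_i)\tan\lambda_i .\tag{11}$$
For our choice of $g$, the first is at most $k$ and the second is non-positive. The expansion rate is therefore at most $k$. Also, $g>0$ on $(0,\pi/2)$ and $g'(\pi/2)=-k$. Thus every $\lambda_i(0)>0$ converges to $\pi/2$ exponentially, and uniformly on compact sets. This proves the stability claims.

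Each $\lambda_i$ is non-decreasing, and $\dot\lambda_i=k\lambda_i$ while $\lambda_i\le b$. Hence $\theta_i(t)\le\alpha$ exactly when $\lambda_i(0)\ge w:=be^{-kt}$. The variables $\sin\lambda_i(0)$ are independent and uniform on $[0,1]$, so
$$\mathbb P(\tau\le t)=(1-\sin w)^n .$$
Let $D(w):=e^{-nw}-(1-\sin w)^n$. For $w\le1/2$ we have $1-\sin w\ge1-w\ge e^{-w-w^2}$, and therefore
$$D(w)\le nw^2e^{-nw}\le1/n .$$
For $w>1/2$ we have $D(w)\le e^{-nw}\le e^{-n/2}\le1/n$. This proves the bound on the probability. For the mean,
$$
k(\mathbb E\,\tau-\tau_*)=\int_0^b\frac{D(w)}w\,dw\le\int_0^\infty nwe^{-nw}dw+2\int_{1/2}^\infty e^{-nw}dw\le\frac3n .
$$

For part 3, the eigenvalues (11) are $k\cos2\lambda_i$ and $-k\sin^2\lambda_i$, so $\|\nabla\xi\|\le k$. The solution of (10) satisfies $\tan\lambda_i(t)=e^{kt}\tan\lambda_i(0)$. With $\lambda_*:=\min_i\lambda_i(0)$ and $\log_+:=\max(\log,0)$, it follows that
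$$\tau=\frac1k\log_+\frac{\tan b}{\tan\lambda_*}\ \le\ \frac1k\log_+\frac b{\lambda_*}+\frac1k\log\frac{\tan b}b .$$
The first term on the right is the settling time of the observer in part 2. Taking expectations completes the proof. $\square$

## 6 Examples

Take $n=1000$ and $\alpha=\pi/4$. By Theorem 5.2, every innovation with expansion rate at most $k$ has mean settling time at least $7.24/k$. The observer of [1] has mean settling time at most $7.49/k$. The decoupled observer in part 2 of the theorem is within $0.003/k$ of the optimum.

Amplification was defined for the whole vector of errors. For a decoupled observer, this is the same as a Lipschitz bound on each error separately. The following example shows that the two notions differ for coupled observers, and that Theorem 5.1 fails under the weaker one. It adapts the randomised rounding idea of Raz [8] and Kindler *et al.* [7] to projective space, and it is not computationally efficient.

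**Lemma 6.1.** *There is an absolute constant $C$ with the following property. For every $n$ and every $\delta\in(0,1]$, there is a continuous observer for which each function $\eta\mapsto\theta_i(t;\eta)$ is $(C/\delta)$-Lipschitz at all times, and*
$$\mathbb P\bigl(\theta_i(t;\eta)=0\text{ for all }i\text{ and all }t\ge1\bigr)\ge1-7\delta\sqrt n .$$

*Proof.* Let $p_i=(p_{i,1},p_{i,2},p_{i,3})$ be a unit representative of $\eta_i$. For $\sigma\in\{1,2,3\}^n$, define
$$\psi_\sigma(\eta):=\prod_ip_{i,\sigma_i}^2,\qquad\text{so that}\qquad\sum_\sigma\psi_\sigma=1 .$$
Draw independent standard exponential variables $e_\sigma$. Let $\mathcal Z\subset\mathcal X$ be the closed set on which $\psi_\sigma/e_\sigma$ has more than one maximiser $\sigma$.

Fix $\eta$, and let $\psi^-_\sigma$ and $\psi^+_\sigma$ be the infimum and supremum of $\psi_\sigma$ on the ball of radius $\delta$ about $\eta$. The ball misses $\mathcal Z$ if, for some $\sigma$,
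$$\psi^-_\sigma/e_\sigma>\psi^+_{\sigma'}/e_{\sigma'}\qquad\text{for all }\sigma'\neq\sigma .$$
These events are disjoint, and the event for $\sigma$ has probability $\psi^-_\sigma/(\psi_\sigma^-+\sum_{\sigma'\ne\sigma}\psi^+_{\sigma'})$. The ball therefore misses $\mathcal Z$ with probability at least $\sum_\sigma\psi^-_\sigma/\sum_\sigma\psi^+_\sigma$.

Within the ball, each $|p_{i,j}|$ changes by at most $\delta_i$, where $\sum_i\delta_i^2\le\delta^2$. Set $z:=2\delta\sqrt{3n}$ and $s:=\delta/\sqrt{3n}$. The Cauchy–Schwarz inequality gives $(|p_{i,j}|+\delta_i)^2\le(1+\delta_i^2/s)(p_{i,j}^2+s)$, and hence
$$\sum_\sigma\psi^+_\sigma\le e^{\delta^2/s}(1+3s)^n\le e^z .$$
Whenever $\psi_\sigma(\eta)>0$, it also gives
$$\psi^-_\sigma\ge\psi_\sigma(\eta)\Bigl(1-2\delta\Bigl(\sum_ip_{i,\sigma_i}^{-2}\Bigr)^{1/2}\Bigr).$$
The mean of $\sum_ip_{i,\sigma_i}^{-2}$ under the weights $\psi_\sigma(\eta)$ is at most $3n$, so Jensen's inequality yields $\sum_\sigma\psi^-_\sigma\ge1-z$.

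The ball thus misses $\mathcal Z$ with probability at least $1-2z\ge1-7\delta\sqrt n$. By Fubini's theorem, we can fix the $e_\sigma$ so that
$$\mu\{\eta:\operatorname{dist}(\eta,\mathcal Z)\ge\delta\}\ge1-7\delta\sqrt n .$$

Outside $\mathcal Z$, the maximiser $\sigma$ is locally constant and $p_{i,\sigma_i}\ne0$. Choose the representatives with $p_{i,\sigma_i}>0$; these depend continuously on $\eta$. With $c:=(1,1,1)^\top/\sqrt3$, define
$$\hat y_i:=R(t)^\top\bigl[(1-\rho)c+\rho\,p_i\bigr],\qquad\rho:=\min(1,t)\,\min\bigl(1,\operatorname{dist}(\eta,\mathcal Z)/\delta\bigr).$$
On $\mathcal Z$ we have $\rho=0$, so no choice of representative is needed there. The rule is causal, since $\eta=y(0)$ and $R$ is obtained by integrating $\Omega$.

Because $\langle p_i,c\rangle\ge-\sqrt{2/3}$, the vector in brackets has norm bounded below by an absolute constant. Each $\hat y_i$ is therefore continuous in $(t,\eta)$ and $O(1/\delta)$-Lipschitz in $\eta$, and so is each $\theta_i$. The estimates are exact when $t\ge1$ and $\operatorname{dist}(\eta,\mathcal Z)\ge\delta$. $\square$

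With $\delta=1/(100\sqrt n)$, this observer is exact on at least $93\%$ of all maps, and each individual error has Lipschitz constant $O(\sqrt n)$. Theorem 5.1 shows that its vector of errors nevertheless has Lipschitz constant at least of order $n$. No argument that uses only the Lipschitz constants of the individual errors can prove that theorem.

## 7 Conclusion

This paper gives a lower bound on the transient error of every continuous observer for uniformly distributed unsigned bearings, in terms of its Euclidean amplification. At expansion rate $k$, the bound determines the optimal mean settling time to within $3/(kn)$, and a decoupled observer achieves it to that accuracy. The $O(n)$ architecture of [1] therefore loses asymptotically nothing in this measure, and its particular innovation costs only a bounded delay.

The results concern bearing-type landmarks only. They do not apply to hybrid observers or to estimates initialised from a measurement. We have not determined whether the decoupled value $(1-\sin w)^n$ is exactly optimal for finite $n$, or whether a similar product bound holds for signed bearings.
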